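\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rad}{\mathsf{rad}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\EReg}{\overline{\mathrm{Reg}}}

\title{Hybrid Learning by Pointwise Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In hybrid online learning, features are i.i.d.\ from an unknown distribution and an
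adversary supplies the labels. Okoroafor, Kleinberg and Kim study the version in which
the adversary picks a labeling function from a class $\Rc$ and reveals it after each
round. Their main theorem asserts that an oracle-efficient learner can attain regret
governed by the Rademacher complexities of the hypothesis class $\Hc$ and of a class
built from $\Hc$ and $\Rc$.

We give a one-page proof of a stronger statement, with no dependence on $\Rc$ and no
oracle calls. The learner runs one-dimensional gradient descent separately at every
feature, and the only result we cite is the Azuma--Hoeffding inequality. The hypotheses
it outputs may lie outside the convex hull of $\Hc$. We show that this is unavoidable:
no learner confined to the convex hull attains the stated bound. We also give a short
analysis of an oracle-efficient learner that does stay in the convex hull.
\end{abstract}

\section{Introduction}

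Sequential prediction is usually studied under one of two assumptions: the data are
i.i.d., or they are arbitrary. The Hybrid Online Learning Problem of \citet{LM09} makes
the first assumption about features and the second about labels. One hopes to keep the
error rates and the efficient algorithms of statistical learning in spite of the
adversary.

\citet*{OKK26}, henceforth OKK, pursue this goal when each round's labels come from a
function in a fixed class. Their proof uses Follow the Regularized Leader with a changing
entropic regularizer, a Frank--Wolfe solver, uniform convergence for a composite class,
Dudley's entropy integral, and distribution-dependent sequential Rademacher complexity.
This paper derives their main theorem from one telescoping sum and one supermartingale.

\subsection{Problem Formulation}

We use the model of OKK without change. The learner knows two classes
$\Hc,\Rc\subseteq[0,1]^\X$ and a loss $\ell:[0,1]^2\to\mathbb{R}$ that is convex and
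$L$-Lipschitz in its first argument and measurable in its second. It does not know the
distribution $\D$ on $\X$. There are $T\ge2$ rounds, and round $t$ goes as follows.
\begin{enumerate}
\item The learner commits to a hypothesis $h_t:\X\to[0,1]$.
\item The adversary, who may use $h_t$ and the whole past, commits to $r_t\in\Rc$.
\item A fresh $x_t\sim\D$ is drawn. The learner pays $\ell(h_t(x_t),r_t(x_t))$ and is
given both $x_t$ and the function $r_t$.
\end{enumerate}
Write the learner's excess loss over a comparator $h$ as
\[
d_t(h,x)=\ell(h_t(x),r_t(x))-\ell(h(x),r_t(x))\in[-L,L],
\qquad \bar d_t(h)=\E_{x\sim\D}\,d_t(h,x).
\]
The \emph{regret} and the \emph{in-expectation regret} are the random variables
\[
\Reg=\sup_{h\in\Hc}\sum_{t=1}^T d_t(h,x_t),
\qquad
\EReg=\sup_{h\in\Hc}\sum_{t=1}^T \bar d_t(h).
\]

\subsection{Overview of Results}\label{sec:results}

Theorem~1.1 of OKK asserts that there is a learner which, with probability at least
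$1-\delta$, has
\begin{equation}\label{eq:okk}
\Reg\le O\Big(T\,\rad_T(\ell\circ\Hc\times\Rc)+LT\,\rad_T(\Hc)
+L\sqrt{T\log(T/\delta)}\Big),
\end{equation}
and which uses $O(T^2)$ time per round and $O(T^2)$ calls in total to a linear
optimization oracle for $\Hc$. (The notation is defined in Section~\ref{sec:prelim}.)
Rademacher complexities are nonnegative, so their theorem follows from ours.

\begin{theorem}\label{thm:main}
There is a deterministic learner that uses $O(T)$ time per round and no oracle calls,
such that for every $\Hc$, $\Rc$, $\D$, every adversary and every $\delta\in(0,1)$, with
probability at least $1-\delta$,
\[
\Reg\le 2LT\,\rad_T(\Hc)+L\sqrt T+L\sqrt{2T\log(1/\delta)}.
\]
\end{theorem}

All the probability in the proof is in the next statement. It is a one-sided form of
OKK's uniform convergence bound for adaptively chosen labels, and we prove it from
scratch.

\begin{proposition}\label{prop:transfer}
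For every learner and every adversary, with probability at least $1-\delta$,
\[
\Reg\le\EReg+2LT\,\rad_T(\Hc)+L\sqrt{2T\log(1/\delta)}.
\]
\end{proposition}

Section~\ref{sec:main} proves both statements, and nothing after it is needed for OKK's
theorem.

The rest of the paper concerns the form of the hypotheses. Both learners are improper.
OKK's plays in the convex hull $\K=\mathrm{conv}(\Hc)$, while ours may leave $\K$. Their
theorem does not require $h_t\in\K$, and with that requirement it would be false.

\begin{proposition}\label{prop:lower}
For every large $T$ there are a class $\Hc$ and a one-element class $\Rc$ with the
following property under the absolute loss. For every learner with outputs in $\K$,
however inefficient, there is a distribution $\D$ for which
\[
T\,\rad_T(\ell\circ\Hc\times\Rc)=T\,\rad_T(\Hc)=O(T^{2/3})
\qquad\text{but}\qquad
\E\,\Reg=\Omega(T^{2/3}\log T).
\]
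\end{proposition}

Here $\Reg\le T$, so \eqref{eq:okk} with $\delta=1/T$ would give $\E\,\Reg=O(T^{2/3})$.
Any proof of \eqref{eq:okk} must therefore leave the convex hull. Outputs in $\K$ are
still useful, for example in OKK's application to zero-sum games, and a variant of our
learner provides them.

\begin{theorem}\label{thm:hull}
There is a learner with outputs in $\K$ that uses $O(T^2)$ time per round and $O(T^2)$
oracle calls in total, such that with probability at least $1-\delta$,
\[
\Reg\le 4\sum_{t=1}^T\rad_t(\ell\circ\K\times\Rc)+2LT\,\rad_T(\Hc)
+4L\sqrt T+3L\sqrt{2T\log(2T/\delta)}.
\]
The sum is at most $(1+\log T)\,T\,\rad_T(\ell\circ\K\times\Rc)$.
\end{theorem}

This differs from \eqref{eq:okk} in two ways, and both are already present in the proof
of OKK's Theorem~2.1. First, that proof also arrives at a sum over $t$. It bounds the sum
by $\tilde O(T\,\rad_T)$ and then omits the logarithmic factors, which
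Proposition~\ref{prop:lower} shows cannot be done. Second, it applies uniform convergence
to $h_t\in\K$, which requires the class $\ell\circ\K\times\Rc$. This makes no difference
when $\Hc$ is convex, and Appendix~\ref{app:hull} shows that their algorithm needs it in
general.

\subsection{Technical Overview}

It is natural to control $\EReg$ by estimating $\D$ from past features. But the adversary
has seen those features and can tailor $r_t$ to them. This is what brings $\Rc$ into
\eqref{eq:okk}.

We do not estimate $\D$ at all. Since $r_t$ is revealed as a function, the learner finds
out what it would have lost at \emph{every} $x$. Each $x$ thus poses its own online convex
problem on $[0,1]$, which gradient descent solves with regret $L\sqrt T$. A bound that
holds at every $x$ also holds on average under any $\D$. The copies of gradient descent do
not interact, so in round $t$ only the copy at $x_t$ has to be computed.

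To pass from $\EReg$ to $\Reg$, we consider a supremum in which the first $t$ rounds are
real and the remaining rounds are independent Rademacher terms. Making one more round real
cannot increase its conditional mean. This gives a supermartingale that starts at
$2LT\,\rad_T(\Hc)$, so a single argument yields both the mean and the tail. Only one round
changes at a time, so adaptivity needs no separate treatment.

\subsection{Technical Preliminaries}\label{sec:prelim}

\paragraph{Complexity Measures}
As in OKK,
$\rad_t(\F)=\E\sup_{f\in\F}\frac1t\sum_{s\le t}\sigma_sf(x_s)$, where the $x_s\sim\D$ and
the uniform signs $\sigma_s$ are independent, and
$\ell\circ\Hc\times\Rc=\{x\mapsto\ell(h(x),r(x)):h\in\Hc,\ r\in\Rc\}$.
By Jensen's inequality, $t\,\rad_t(\F)$ is nonnegative and nondecreasing in $t$.
Logarithms are natural. We make the customary assumption that all functions and suprema
below are measurable.

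\paragraph{Computation}
Let $\ell'(a,y)\in[-L,L]$ be a subgradient of $\ell(\cdot,y)$ at $a$, say the right
derivative for $a<1$ and the left derivative at $a=1$. Put
$g_t(x)=\ell'(h_t(x),r_t(x))$. Convexity gives
\begin{equation}\label{eq:convex}
d_t(h,x)\le g_t(x)\big(h_t(x)-h(x)\big).
\end{equation}
As in OKK's algorithm, it takes unit time to evaluate $\ell'$, a revealed $r_t$, or a
hypothesis returned by the oracle. Given points $z_i$ and real weights $w_i$, the
\emph{linear optimization oracle} returns a minimizer of $\sum_iw_ih(z_i)$ over $\Hc$.

\paragraph{Concentration}
We cite two textbook facts \citep[Theorems~D.7 and~3.3]{MRT18}. The second is used only
for Theorem~\ref{thm:hull}.
\begin{itemize}
\item \emph{Azuma--Hoeffding.} Let $Z_1,\dots,Z_T$ be martingale differences, each of
which lies, given the past, in an interval of length $2L$. Then
$\sum_tZ_t\le L\sqrt{2T\log(1/\delta)}$ with probability at least $1-\delta$.
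\item \emph{Uniform convergence.} Let $\Phi\subseteq[-L,L]^\X$ be fixed. With probability
at least $1-\delta$, every $\phi\in\Phi$ satisfies
$\E_\D\,\phi\le\frac1t\sum_{s\le t}\phi(x_s)+2\,\rad_t(\Phi)+L\sqrt{2\log(1/\delta)/t}$.
\end{itemize}

\subsection{Comparison to Prior Work}

The closest work is \citet{OKK26}. The model, the target bound, and the plan of bounding
$\EReg$ first and then transferring to $\Reg$ are theirs. Their algorithm also relies on
seeing $r_t$ as a function: it evaluates $r_t$ at earlier features, whereas ours evaluates
it at later ones.

In the original hybrid model, the learner sees only the label of $x_t$. For that model,
\citet{WSS24} gave an oracle-efficient learner with regret $\tilde O(T^{3/4})$ on VC
classes. \citet{BH26} obtained expected regret $\tilde O(\sqrt{dT})$ for binary classes of
VC dimension $d$ using Gaussian perturbations, and \citet{Oko26} proved a high-probability
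version. \citet{VBRS26} analyze Gaussian perturbations for smoothed features, and cover
real-valued classes through the fat-shattering dimension. These bounds lose logarithmic or
larger factors and do not imply \eqref{eq:okk}. Conversely, those papers work with less
feedback, and Theorem~\ref{thm:main} says nothing about their setting.

Our tools are known. Online gradient descent and its analysis are due to \citet{Zin03},
and running one learner per context is folklore. In expectation,
Proposition~\ref{prop:transfer} goes back to \citet{RST11}. Our proof of it applies the
usual one-coordinate proof of the contraction inequality \citep{LT91,MZ03} to a
random-playout potential of the kind used by \citet{RSS12}. The inner loop in
Section~\ref{sec:fw} adapts the Frank--Wolfe approximate projections of \citet{Gar17} and
\citet{GK22}. The lower bound hides information in random polynomials, as in secret
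sharing \citep{Sha79}.

\section{Oracle-Free Hybrid Learning}\label{sec:main}

\subsection{In-Expectation Regret Guarantee using Pointwise Gradient Descent}

Let $\eta=1/(L\sqrt T)$, and let $\mathrm{clip}(a)$ be the point of $[0,1]$ nearest to
$a$. The learner plays
\begin{equation}\label{eq:alg}
h_1\equiv0,\qquad
h_{t+1}(x)=\mathrm{clip}\Big(h_t(x)-\eta\,\ell'\big(h_t(x),r_t(x)\big)\Big)
\quad\text{for all }x\in\X.
\end{equation}

\begin{lemma}\label{lem:ogd}
For every sequence $r_1,\dots,r_T$, the learner \eqref{eq:alg} has $\EReg\le L\sqrt T$.
\end{lemma}

\begin{proof}
Fix $h\in\Hc$ and $x\in\X$, and let $e_t=(h_t(x)-h(x))^2\in[0,1]$. Clipping does not
increase the distance to $h(x)$, so by \eqref{eq:convex},
\[
e_{t+1}\le\big(h_t(x)-h(x)-\eta g_t(x)\big)^2\le e_t-2\eta\,d_t(h,x)+1/T.
\]
Summing over $t$ gives $\sum_td_t(h,x)\le1/\eta=L\sqrt T$. Now average over $x\sim\D$.
\end{proof}

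\subsection{Proof of Proposition~\ref{prop:transfer}}

\begin{proof}
All suprema are over $\Hc$. Fix a round $t$ and condition on everything that precedes the
draw of $x_t$, including $h_t$ and $r_t$. The function $d_t$ is then fixed. Let
$x,x'\sim\D$ and a uniform sign $\sigma$ be independent. For every bounded
$A:\Hc\to\mathbb{R}$,
\begin{align}
\E_x\sup_h\big[A(h)+d_t(h,x)-\bar d_t(h)\big]
&\le\E_{x,x'}\sup_h\big[A(h)+d_t(h,x)-d_t(h,x')\big]\notag\\
&\le\E_x\sup_{h,h'}\Big[\tfrac{A(h)+A(h')}2+d_t(h,x)-d_t(h',x)\Big]\notag\\
&\le\E_x\sup_{h,h'}\Big[\tfrac{A(h)+A(h')}2+L\,|h(x)-h'(x)|\Big]\notag\\
&=\E_{x,\sigma}\sup_h\big[A(h)+2L\sigma h(x)\big].\label{eq:step}
\end{align}
The first line is Jensen's inequality. For the second, maximize $A/2+d_t(\cdot,x)$ and
$A/2-d_t(\cdot,x')$ separately, and then rename $x'$ as $x$ in the second expectation. The
third is the Lipschitz property. For the last, symmetry in $h,h'$ lets us drop the absolute
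value, and the supremum then splits into the terms $\sigma=1$ and $\sigma=-1$.

Now take features $x'_s\sim\D$ and uniform signs $\sigma_s$, independent of each other and
of the game. Let $\E'$ average over these alone, and for $0\le t\le T$ define
\[
M_t=\E'\sup_h\Big[\sum_{s=1}^{t}\big(d_s(h,x_s)-\bar d_s(h)\big)
+2L\sum_{s=t+1}^T\sigma_sh(x'_s)\Big].
\]
Then $M_0=2LT\,\rad_T(\Hc)$ and $M_T\ge\Reg-\EReg$.

Let $\E_t$ denote expectation under the conditioning above. Apply \eqref{eq:step} with
$A(h)$ equal to the sum of the terms with $s\ne t$, and average over
$(x'_s,\sigma_s)_{s>t}$. This gives $\E_tM_t\le M_{t-1}$. Also, $x_t$ enters $M_t$ only
through $d_t(h,x_t)\in[-L,L]$, so under the same conditioning $M_t$ lies in an interval of
length $2L$. By Azuma--Hoeffding, with probability at least $1-\delta$,
\[
M_T-M_0\le\sum_{t=1}^T\big(M_t-\E_tM_t\big)\le L\sqrt{2T\log(1/\delta)}.\qedhere
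\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Lemma~\ref{lem:ogd} and Proposition~\ref{prop:transfer} give the regret bound. The
hypothesis $h_t$ is represented by the list $r_1,\dots,r_{t-1}$, so it is fixed before
$r_t$ and $x_t$ are chosen. To evaluate it at $x_t$, or at any other point, run $t-1$ steps
of the scalar recursion \eqref{eq:alg} at that point. This takes $O(t)$ time and no oracle
calls.
\end{proof}

\section{Frank--Wolfe Variant with Outputs in the Convex Hull}\label{sec:fw}

To stay in $\K$, we keep the gradient step and replace clipping by an approximate
projection onto $\K$. Distances are measured on the features seen so far, using
$\langle f,f'\rangle_t=\sum_{s\le t}f(x_s)f'(x_s)$ and
$\|f\|_t^2=\langle f,f\rangle_t$. The loss need not be smooth.

\begin{algorithm}[ht]
\caption{Update after round $t$, starting from any $h_1\in\Hc$}\label{alg:fw}
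\begin{algorithmic}[1]
\State $y\gets h_t-g_t/(L\sqrt t)$ and $v\gets h_t$
\Loop
  \State Call the oracle to find $u\in\Hc$ maximizing $\langle y-v,u\rangle_t$
  \If{$\langle y-v,u-v\rangle_t\le1$} \Return $h_{t+1}=v$ \EndIf
  \State $v\gets v+(u-v)/t$ \Comment{a \emph{move}}
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:fw}
In round $t$, Algorithm~\ref{alg:fw} makes at most $t$ oracle calls, takes $O(t^2)$ time,
and returns an element of $\K$. For every $h\in\Hc$, the empirical excess losses
$\hat d_t(h)=\frac1t\sum_{s\le t}d_t(h,x_s)$ satisfy
$\sum_{t=1}^T\hat d_t(h)\le4L\sqrt T$.
\end{lemma}

\begin{proof}
Moves keep $v$ in $\K$. Initially $\|y-v\|_t^2\le1$. Since $\|u-v\|_t^2\le t$, each move
lowers $\|y-v\|_t^2$ by more than $2/t-t/t^2=1/t$. So there are fewer than $t$ moves, and
each takes $O(t)$ time on the stored values at $x_1,\dots,x_t$. Evaluating $h_t$ at a new
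point takes $O(t^2)$ time, by replaying all earlier moves.

Fix $h\in\Hc$ and let $e_t=\|h_t-h\|_{t-1}^2$, so that $e_1=0$. The stopping rule gives
$\langle y-h_{t+1},h-h_{t+1}\rangle_t\le1$, and hence $e_{t+1}\le\|y-h\|_t^2+2$. Expand
the square, and use \eqref{eq:convex} and $\|h_t-h\|_t^2\le e_t+1$:
\[
e_{t+1}\le\|h_t-h\|_t^2-\frac{2}{L\sqrt t}\langle g_t,h_t-h\rangle_t+3
\le e_t+4-\frac{2\sqrt t}{L}\,\hat d_t(h).
\]
Thus $\sum_t\hat d_t(h)\le\frac L2\sum_t(e_t-e_{t+1}+4)/\sqrt t$. In this sum $e_1=0$ and
every later $e_t$ has a negative coefficient. What remains is at most
$2L\sum_tt^{-1/2}\le4L\sqrt T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
Let $\Phi$ consist of the functions $x\mapsto\ell(f(x),r(x))-\ell(h(x),r(x))$ with
$f,h\in\K$ and $r\in\Rc$. This class is $[-L,L]$-valued, contains every $d_t(h,\cdot)$,
and has $\rad_t(\Phi)\le2\,\rad_t(\ell\circ\K\times\Rc)$. By uniform convergence and a
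union bound, with probability at least $1-\delta/2$, all $t\le T$ and $h\in\Hc$ satisfy
\[
\bar d_t(h)\le\hat d_t(h)+4\,\rad_t(\ell\circ\K\times\Rc)+L\sqrt{2\log(2T/\delta)/t}.
\]
Sum over $t$, apply Lemma~\ref{lem:fw}, and then apply Proposition~\ref{prop:transfer}
with failure probability $\delta/2$. The last claim of the theorem follows from
$t\,\rad_t\le T\,\rad_T$.
\end{proof}

\appendix
\section{Deferred Proofs from Section~\ref{sec:results}}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
Let $k=\lceil T^{2/3}\rceil$ and $\X=\bigcup_{j\ge1}[0,1]\times\mathbb{R}^j$. For each
sequence $Q=(Q_1,Q_2,\dots)$ of real polynomials of degree less than $k$, the class $\Hc$
contains
\[
h_Q(u,z_1,\dots,z_j)=\mathbf 1\{z_i=Q_i(u)\text{ for all }i\le j\}.
\]
The only member of $\Rc$ is the constant $1$, so predicting $a$ costs $1-a$. For such a
sequence $P$, let $\D_P$ be the law of $(u,P_1(u),\dots,P_J(u))$, where $u$ is uniform on
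$[0,1]$ and $J$ is independent of $u$ with $\Pr[J\ge j]=1/j$ for integers $j\ge1$. Under
$\D_P$, the comparator $h_P$ has zero loss. Write $(u_t,J_t)$ for the draws in round $t$.
The $u_t$ are almost surely distinct.

\emph{The complexity is small for every $P$.}
Given $Q$, let $j\le\infty$ be the first index with $Q_j\ne P_j$. If $J_t<j$, then
$h_Q(x_t)=1$. If $J_t\ge j$, then $h_Q(x_t)=0$ unless $u_t$ is one of the fewer than $k$
roots of $Q_j-P_j$. Hence
\[
\sup_Q\sum_{t=1}^T\sigma_th_Q(x_t)\le k+\max_j\sum_{t:\,J_t<j}\sigma_t.
\]
Once the rounds are sorted by $J_t$, the sums on the right are partial sums $S_m$ of a
simple random walk. Doob's inequality $\E\max_{m\le T}S_m^2\le4T$ then gives
$T\,\rad_T(\Hc)\le k+2\sqrt T$. The class $\ell\circ\Hc\times\Rc=1-\Hc$ has the same
Rademacher complexity.

\emph{The regret is large for some $P$.}
Draw all coefficients of all the $P_i$ as independent standard Gaussians. Fix $t\ge k$ and
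put $j=\lceil2t/k\rceil\le3t/k$. Consider the event that $J_t\ge j$ while fewer than $k$
earlier rounds have $J_s\ge j$. The expected number of such earlier rounds is at most
$k/2$. By Markov's inequality and independence, the event has probability at least
$1/(2j)\ge k/(6t)$.

Condition on $(u_s,J_s)_{s\le t}$, on $x_1,\dots,x_{t-1}$, and on the learner's
randomness. This fixes $h_t$. On the event above, $P_j$ has been observed at fewer than $k$
points, none of them $u_t$. The values of $P_j$ at up to $k$ distinct points form a
nondegenerate Gaussian vector, since the Vandermonde matrix has full row rank. So
$P_j(u_t)$ has a conditional density. Now $h_t$ is a convex combination of finitely many
$h_Q$, and almost surely none of them has $Q_j(u_t)=P_j(u_t)$. Thus $h_t(x_t)=0$ and the
learner pays $1$. Averaged over $P$,
\[
\E\,\Reg\ge\sum_{t=k}^T\frac{k}{6t}\ge\frac k6\log\frac Tk=\Omega(T^{2/3}\log T),
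\]
so the same bound holds for some fixed $P$.
\end{proof}

\subsection{The Convex Hull in the Composite Class}\label{app:hull}

Let $\D$ be uniform on $[0,1]$, let $\Hc$ consist of the constants $0$ and $1$, and let
$\Rc$ consist of the indicators of finite sets. The loss $\ell(a,y)=a-4ya(1-a)$ is convex
and $5$-Lipschitz in $a$. Here $\ell\circ\Hc\times\Rc=\Hc$, so the right side of
\eqref{eq:okk} is $O(\sqrt{T\log(T/\delta)})$.

Let $r_t$ be the indicator of $\{x_1,\dots,x_{t-1}\}$, and suppose the learner plays
constants $a_t\in\K$. On the past features, the average loss of $a_t$ is
$4a_t^2-3a_t\ge-3a_t$, while that of the constant $1/2\in\K$ is $-1/2$. OKK's algorithm
has $o(T)$ regret against $\K$ on these averages (their Lemma~2.2), which forces
$\sum_ta_t\ge T/6-o(T)$. But $r_t(x_t)=0$ almost surely, so $\Reg=\sum_ta_t$ is linear in
$T$. In the guarantee for their algorithm, therefore, $\ell\circ\K\times\Rc$ cannot be
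replaced by $\ell\circ\Hc\times\Rc$. The learner of Theorem~\ref{thm:main} satisfies
\eqref{eq:okk} on this instance, as on every other.

\end{document}
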